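# Exact Dynamic Submodular Minimization When the Optimum Moves Slowly

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic algorithms for submodular optimization are mostly adapted from streaming algorithms, and they maintain approximate solutions. We study submodular function minimization, where streaming needs linear memory even for solutions with two elements, and show that an *exact* solution can nevertheless be maintained.

Let $f$ be an integer-valued submodular function on $n$ elements with $|f|\le M$. Suppose that each update changes the minimal minimizer by at most $k$ elements, for a known $k$. The minimizer itself may be arbitrarily large. We give a randomized algorithm that, with high probability, maintains it under insertions using $k^6\,\mathrm{polylog}(nM)$ amortized value queries. The same bound holds for deletions in an unknown order, given the initial minimizer and oracle access to deleted elements. Recomputation with known algorithms costs $\widetilde O(n\,\mathrm{poly}(k))$ queries per update.

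We also prove two limits that apply already for $k=2$. Mixing insertions and deletions requires $\Omega(n/\log n)$ amortized queries, even with known deletion times. So do insertions alone, if $M$ is unrestricted.

## 1 Introduction

A function $f:2^{\mathcal V}\to\mathbb R$ is *submodular* if the marginal value of an element can only decrease as the set it joins grows. Submodular function minimization (SFM) asks for a set of minimum value. It includes minimum $s$-$t$ cut in directed graphs and hypergraphs, as well as the dual of matroid intersection, and it is solvable exactly in polynomial time [GLS81].

In *dynamic* submodular optimization, elements enter or leave the ground set, and a solution must be maintained with few oracle queries. The area began with maximization under a cardinality constraint [Mon20, LMN+20], and has drawn heavily on streaming for both algorithms and lower bounds [BMKK14, CP22]. Banihashem, Goudarzi, Hajiaghayi, Jabbarzade, and Monemizadeh [BGH+26] asked whether dynamic algorithms exist for problems that have no streaming algorithm. For unconstrained maximization they obtained a $0.3$-approximation with $O(\sqrt n)$ amortized queries per insertion. In their example, streaming fails because the output is too large to store.

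We ask the same question for minimization. Here streaming fails even when the output has two elements (Theorem 17). Since the static problem is exactly solvable, we can also ask for more: *can an exact optimum be maintained with far fewer than $n$ queries per update?*

A single insertion can encode a whole static instance, so an unconditional polylogarithmic bound would give a nearly linear static algorithm. We therefore measure the cost by how far the optimum can move in one step. Call an update sequence *$k$-stable* if each update changes the minimal minimizer by at most $k$ elements. Under insertions alone or deletions alone, the total change is always at most $n$. Stability only rules out large single jumps.

**Theorem 1 (Informal).** *Let $f$ be integer-valued with $|f|\le M$, and let the updates be $k$-stable for a known $k$. With high probability, the exact minimal minimizer can be maintained under insertions with $k^6\,\mathrm{polylog}(nM)$ amortized queries. The same holds under deletions in an unknown order, if the initial minimizer is given and deleted elements may be queried.*

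For polylogarithmic $k$ and polynomial $M$, the update cost is polylogarithmic. To our knowledge, no bound sublinear in $n$ and polylogarithmic in $M$ was known for this problem, even for constant $k$.

### 1.1 Our Techniques

There are two natural baselines.

1) **Recomputation.** A cutting-plane method solves each instance with $O(n^2\log(nM))$ queries [LSW15].

2) **Sparse recomputation.** After the previous minimizer is contracted, the new one has at most $k$ elements. The algorithm of Graur, Jiang, and Sidford [GJS23] finds it with $\widetilde O(n\,\mathrm{poly}(k))$ queries.

The obstacle to doing better is that exactness involves all numerical scales at once. A few elements may have huge marginals that almost cancel, so that a tiny perturbation puts them in the minimizer. Such groups must be discovered before the perturbation arrives, without scanning the ground set.

**Overview of algorithm.** The algorithm has $O(\log M)$ levels. Each level receives a dynamic instance with marginals at most $U$, and produces one with the same minimizer and marginals at most $U/2$. To do this, it looks for a *companion set* $C_u$ for each element $u$. This set contains $u$, costs at most $U/2$ to add, and lies in the minimizer whenever $u$ does, now or later. Elements without a companion set are withheld from the next level.

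Companion sets are found by a low-accuracy subroutine. It orders the elements by noisy heights and raises those whose expected marginal is negative. An element that rises high enough provably belongs to a minimizer. Heights never decrease, and a potential argument bounds the work by $\widetilde O(\mathrm{poly}(k))$ per element.

Running this subroutine on the whole ground set for each $u$ would cost quadratically many queries. We instead place the elements at the leaves of a binary tree. Each node forces all its leaves into the solution, and passes to its children only these leaves and the elements they pull in. A node with $m$ leaves passes on $\widetilde O(km)$ elements over the entire update sequence, so the total size of all these instances is $\widetilde O(kn)$.

**Decremental setting.** Deletions reduce to insertions by complementation (Appendix A.1). The deletion order need not be known.

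**Streaming and fully dynamic settings.** Appendix A.2 proves the lower bounds, by reductions from communication complexity.

### 1.2 Related Work

Hajiaghayi [Haj26] removed the advance deletion information required in [BGH+26] for unconstrained maximization. For static SFM, subgradient methods give nearly linear query bounds, and sublinear ones for sparse minimizers, with polynomial dependence on $M$ [CLSW17, ALS20]. Parametric push-relabel algorithms process monotone sequences of instances in the time of one run [GGT89, FI03]. For general submodular functions, their cost per update is still a large polynomial in $n$.

The closest work is [GJS23]. An insertion sequence whose final minimizer has at most $k$ elements is $k$-stable. Theorem 1 therefore recovers a weakly polynomial $\widetilde O(n\,\mathrm{poly}(k))$ bound for their problem, while also solving every prefix online.

Several of our ingredients have precedents.

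- Truncating negative marginals, and halving the largest marginal through precedence constraints, come from [GJS23], building on [IFF01, LSW15, DVZ21]. Those constraints concern one fixed instance, whereas ours must survive all later updates.
- Locating changed marginals by binary search appears in [CLSW17, ALS20], and in a dynamic setting in [Haj26].
- Heights come from push-relabel algorithms [GT88, FI03].
- The tree is inspired by Quanrud's "shrink-wrapping" for static directed connectivity [Qua25]; see also [Mos25].

### 1.3 Preliminaries

We write $f(S\mid A)=f(S\cup A)-f(A)$, and $f(v\mid A)$ when $S=\{v\}$.

**Definition 2 (Submodular function).** *A function $f$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all sets $A,B$.*

Let $n=|\mathcal V|\ge2$, and let $V_t\subseteq\mathcal V$ be the elements present after step $t$. The minimizers of $f$ among the subsets of $V_t$ are closed under intersection. We denote the smallest one, the *minimal minimizer*, by $O_t$. The following fact is standard [Top78].

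**Fact 3.** *For $S\subseteq V_t$, we have $f(S\cap O_t)\le f(S)$. If $V_s\subseteq V_t$, then $O_s\subseteq O_t$.*

*Proof.* The first claim follows from submodularity and $f(S\cup O_t)\ge f(O_t)$. For the second, take $S=O_s$ and use the minimality of $O_s$. □

**Definition 4 (Stability).** *An update sequence is $k$-stable if $|O_t\triangle O_{t-1}|\le k$ for every $t\ge1$.*

**Query model.** A query returns $f(S)$. Queries may involve only elements that have already appeared, and our incremental algorithm queries only subsets of $V_t$. The input function is integer-valued with $|f|\le M$. The parameters $n$, $M\ge1$, and $1\le k\le n$ are known.

The notation $\widetilde O$ hides factors polynomial in $\log(nM)$. "With high probability" means with probability at least $1-n^{-c}$, for any chosen constant $c$. We set $L=\lceil C\ln(nM)\rceil$, where $C$ is sufficiently large in terms of $c$.

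## 2 The Dynamic Minimization Algorithm

We first develop the low-accuracy subroutine and then use it to obtain exact solutions.

### 2.1 The Pinning Subroutine

In this subsection, $f$ is real-valued and submodular, with all marginals $f(v\mid S)\le1$. Fix an accuracy $\varepsilon$ with $1/\mathrm{poly}(n)\le\varepsilon\le1/(2k)$, and put
$$\ell=\ln(4n),\qquad \eta=\frac{\varepsilon}{8},\qquad \gamma=\frac{\varepsilon}{100\ell},\qquad H=\frac1\gamma\ln\frac{32n}{\varepsilon}.$$

The subroutine stores a *base* $A$, a *working set* $W$ disjoint from $A$, a set $Y\subseteq W$ of *pinned* elements, and a queue $Q$. All four start empty. The elements of $W\setminus Y$ are *free*, and each has a height $y_v\ge0$.

Give each free element the random position $p_v=y_v+\xi_v$, where the $\xi_v$ are independent with density $e^{-|\xi|}/2$. Order the free elements by decreasing position, and let $P_v$ be the set of those preceding $v$. Define
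$$m_v=f(v\mid A\cup Y\cup P_v),\qquad \hat m_v=\max\{m_v,-k\},\qquad x_v=\mathbb E[\hat m_v],\qquad \mu_v=\mathbb E[1-m_v].$$

Increasing $y_v$ by $s$ changes the density of the positions by a factor of at least $e^{-s}$. Since $1-m_v$ and $1-\hat m_v$ are nonnegative, it follows that
$$\text{increasing }y_v\text{ by }s\text{ multiplies each of }\mu_v\text{ and }1-x_v\text{ by at least }e^{-s}.\tag{1}$$

A call UPDATE$(A',W',T)$ supplies a base $A'\supseteq A$, a working set $W'\supseteq W\setminus A'$ disjoint from $A'$, and a set $T\subseteq W'$ to be pinned. Algorithm 1 uses four kinds of *moves*: pin, rebase, insert, and raise.

**Algorithm 1** Pinning (every move is followed by WATCH)

```
function UPDATE(A', W', T)
    pin each free element of W ∩ A'
    rebase: A ← A',  W ← W \ A',  Y ← Y \ A'
    insert each v ∈ W' \ W as a free element of height 0, and add it to Q
    pin each free element of T
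    while Q contains a free element v do
        if TEST(v) says "low" then
            raise v: y_v ← y_v + η
            if y_v > H then pin v
        else remove v from Q
```

**TEST$(v)$** averages $\lceil(k+1)L/\varepsilon^2\rceil$ fresh samples of $\hat m_v$. It says "low" if the average is below $-5\varepsilon/8$.

**WATCH** finds the elements affected by a move. A *bystander* is an element, other than the moved one, that is free both before and after the move. If the same noise is used before and after, submodularity shows that its marginal changes from $m_v$ to some $m'_v\le m_v$. WATCH performs $\rho=\lceil(k+1)L/\varepsilon\rceil$ independent trials, each as follows.

1. Draw fresh noise and list the bystanders $v_1,v_2,\dots$ in the resulting order. Let $\Lambda_j=\sum_{i\le j}(m_{v_i}-m'_{v_i})$.
2. Draw $z$ uniformly from $(0,k+1]$. *Mark* each $v_j$ for which $(\Lambda_{j-1},\Lambda_j]$ meets $z+(k+1)\mathbb Z$, and add it to $Q$.

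Marginals along a prefix telescope. After subtracting the moved element's marginal where necessary, we can compute any $\Lambda_j$ with $O(1)$ queries. Since $\Lambda_j$ is nondecreasing, binary search implements a trial with $O(1)$ queries plus $O(\log n)$ per mark.

A trial marks $v$ with probability $\mathbb E\min\{1,(m_v-m'_v)/(k+1)\}$. With primes denoting values after the move, this gives
$$\frac{x_v-x'_v}{k+1}\le\Pr[v\text{ is marked}]\le\frac{\mu'_v-\mu_v}{k+1}.\tag{2}$$

A *fault* is any of the following events:

- a test says "low" although $x_v>-\varepsilon/2$;
- a test does not say "low" although $x_v<-3\varepsilon/4$;
- after $v$ leaves $Q$, the value $x_v$ falls by a total of $\varepsilon/4$ without $v$ being marked.

**Lemma 5.** *Over $\mathrm{poly}(n)$ calls, a fault occurs with probability at most $\mathrm{poly}(n)e^{-\Omega(L)}$, even if the calls are chosen adaptively. Until a fault occurs, every free element $v$ satisfies:*

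*(I1) if $y_v>0$, then $x_v\le-\varepsilon/4$;*

*(I2) if $v\notin Q$, then $x_v\ge-\varepsilon$.*

*Proof.* Since $1-\hat m_v\in[0,k+1]$, the multiplicative Chernoff bound shows that each test errs with probability $e^{-\Omega(L)}$.

Suppose that $v$ leaves $Q$, and that later moves decrease $x_v$ by $\delta_1,\delta_2,\dots$. Each $\delta_i$ is determined before the corresponding WATCH. By (2), that WATCH misses $v$ with conditional probability at most $e^{-L\delta_i/\varepsilon}$. Thus
$$\mathbf 1[v\text{ is still unmarked}]\cdot\exp\Big(\frac L\varepsilon\sum_i\delta_i\Big)$$
is a supermartingale. The third kind of fault therefore has probability at most $e^{-L/4}$ for this departure from $Q$. There are polynomially many moves and tests, so a union bound proves the first claim.

The absence of faults gives (I2) directly. For (I1), only raising $v$ can increase $x_v$. Just after a raise, (1) gives $1-x_v\ge e^{-\eta}(1+\varepsilon/2)\ge1+\varepsilon/4$. □

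In the remaining lemmas we assume that no fault has occurred. The first shows that no small set significantly improves $A\cup Y$.

**Lemma 6 (Completeness).** *After each call, $f(S\mid A\cup Y)\ge-\varepsilon|S|$ for every $S\subseteq W\setminus Y$ with $|S|\le k$.*

*Proof.* Fix the noise. If some $v\in S$ has $m_v<-k$, then $\sum_{v\in S}\hat m_v\le-k+(k-1)=-1$. Otherwise, submodularity gives $\sum_{v\in S}\hat m_v=\sum_{v\in S}m_v\le f(S\mid A\cup Y)$. Taking expectations and using (I2),
$$-\varepsilon|S|\le\max\{-1,\ f(S\mid A\cup Y)\}.$$
The claim follows because $\varepsilon|S|<1$. □

The next lemma limits which elements can become pinned.

**Lemma 7 (Soundness).** *Consider a call UPDATE$(A',W',T)$. Let $Z$ contain $A'\cup T$ and all elements pinned before the call. Suppose that $f(S\mid Z)\ge-\frac\varepsilon8|S|$ for all $S\subseteq W'\setminus Z$. Then $Y\subseteq Z$ after the call.*

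*Proof.* We have $Y\subseteq Z$ when the while loop starts. It suffices to show that, as long as $Y\subseteq Z$, no element of $N=W\setminus Z$ has height above $H$.

Fix the noise. For each prefix $S$ of the induced order on $N$, submodularity gives
$$\sum_{v\in S}\hat m_v\ge\sum_{v\in S}f(v\mid Z\cup P_v)=f(S\mid Z)\ge-\tfrac\varepsilon8|S|.$$
The weights $e^{\gamma p_v}$ are positive and decrease along the order. Summation by parts yields $\sum_{v\in N}(\hat m_v+\varepsilon/8)e^{\gamma p_v}\ge0$. Taking expectations,
$$\sum_{v\in N}c_ve^{\gamma y_v}\ge0,\qquad\text{where}\quad c_v=\frac{1+\varepsilon/8}{1-\gamma^2}-\mathbb E\big[(1-\hat m_v)e^{\gamma\xi_v}\big].\tag{3}$$
Here we used $\mathbb E e^{\gamma\xi_v}=1/(1-\gamma^2)$. In particular, $c_v\le2$ for all $v$.

Now suppose that $y_v>0$. We have $e^{\gamma\xi}\ge1-\gamma\ell-\gamma(-\xi-\ell)_+$ and $\mathbb E(-\xi_v-\ell)_+=e^{-\ell}/2$. Using (I1) and $0\le1-\hat m_v\le k+1\le e^\ell$, we obtain
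$$c_v\le\frac{1+\varepsilon/8}{1-\gamma^2}-\Big(1-\frac\varepsilon{100}\Big)\Big(1+\frac\varepsilon4\Big)+\gamma\le-\frac\varepsilon{16}.$$
Elements of height zero contribute at most $2n$ to the sum in (3). Hence $e^{\gamma y_v}\le32n/\varepsilon$, that is, $y_v\le H$. □

To bound the work, define the *load* of a run as the sum, over all trials, of the expected number of marks conditioned on the history before the trial.

**Lemma 8 (Cost).** *Suppose that $\tau$ calls insert $w$ elements in total. Suppose also that every call satisfies $f(S\mid A')\ge-\kappa$ for all $S\subseteq W'$, where $1\le\kappa\le2n$. Then the load is $\widetilde O(\varepsilon^{-2}(w+\kappa\tau))$. If $b$ marks are made, the number of queries is $\widetilde O\big(k\varepsilon^{-2}(\varepsilon^{-2}w+\tau+b)\big)$.*

*Proof.* Each element is inserted once, pinned at most once, and raised at most $H/\eta+1$ times. There are thus $\widetilde O(\varepsilon^{-2}w+\tau)$ moves. Every test can be charged to an insertion, a raise, or a mark. This proves the query bound.

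By (2), the load is $\widetilde O(1/\varepsilon)$ times the total increase of the quantities $\mu_v$. The value $\mu_v$ decreases only when $v$ is raised, and then by at most $\eta\mu_v$, by (1). The total increase is therefore at most
$$\sum_{\text{raises}}\eta\mu_v+\sum_{\text{pins}}\mu_v+\sum_{v\text{ free at the end}}\mu_v,\tag{4}$$
where the first two sums use the value just before the move.

For $S\subseteq W$, let $G(S)=|S|-f(S\mid A)$. This function is nondecreasing, and $0\le G(S)\le|S|+\kappa$ at all times. The last sum in (4) equals $G(W)-G(Y)\le w+\kappa$. To bound the other two, define
$$\Phi=\mathbb E\int_I G\big(Y\cup\{v\text{ free}:p_v>\theta\}\big)\,d\theta,\qquad I=[-\ell,\ H+2+\ell].$$
For a free element $v$,
$$\frac{\partial\Phi}{\partial y_v}=\mathbb E\big[(1-m_v)\mathbf 1[p_v\in I]\big]\ge0.$$
If $0\le y_v\le H+2$, this derivative is at least $\mu_v-1$, because $1-m_v\le3n$ and $\Pr[p_v\notin I]\le1/(4n)$. Heights never exceed $H+1$. The moves therefore affect $\Phi$ as follows.

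- A raise increases $\Phi$ by at least $\eta(\mu_v/2-1)$, by (1).
- A pin has the effect of sending $y_v$ to infinity. The first unit of this movement increases $\Phi$ by at least $\mu_v/2-1$, and the rest cannot decrease it.
- An insertion does not decrease $\Phi$.
- At a rebase, the set $X=W\cap A'$ is already pinned. For $S\supseteq X$, submodularity gives $G_{\rm new}(S\setminus X)\ge G(S)-G(X)$. So $\Phi$ decreases by at most $|I|(|X|+\kappa)$.

Initially $\Phi=0$, and at the end $\Phi\le|I|(w+\kappa)$. Summing over all moves bounds (4) by $O(|I|(w+\kappa\tau))$. Since $|I|=\widetilde O(1/\varepsilon)$, the load bound follows. □

### 2.2 Incremental Dynamic Algorithm for SFM

#### 2.2.1 Setting

We start with $V_0=O_0=\emptyset$. There are at most $n$ steps, and $V_{t-1}\subseteq V_t$. A step may insert any number of elements, including none. The sequence is $k$-stable, and the algorithm must report $O_t$ after step $t$.

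All levels of the algorithm work with the same sequence $O_t$, but with different functions and ground sets.

**Definition 9 ($U$-instance).** *At step $t$, a $U$-instance provides a ground set $V_t\supseteq V_{t-1}$, an oracle for a real-valued submodular function $f$ on its subsets, and a hint $F_t$. Values of $f$ do not change between steps, and:*

1. *all marginals of $f$ are at most $U$;*
2. *$O_t$ is the minimal minimizer of $f$ on $V_t$;*
3. *$O_{t-1}\subseteq F_t\subseteq O_t$ and $f(F_t)\le f(O_t)+2kU$.*

The original input is a $2M$-instance, with the previous answer $O_{t-1}$ as the hint.

#### 2.2.2 Algorithm Description

We describe one level, which turns a $U$-instance into a $U/2$-instance. By scaling, assume $U=1$. Put
$$D=\lceil\log_2n\rceil+1,\qquad \varepsilon=\frac1{8kD},\qquad \varepsilon_0=\frac\varepsilon{16},\qquad \Delta=\frac1{16D^2}.$$

The level keeps one copy $\mathcal P_0$ of the subroutine, with accuracy $\varepsilon_0$, which improves the hint to a set $A_t$. It also keeps a binary tree whose leaves are the elements of $\mathcal V$, with at most $D$ nodes on every root-to-leaf path. Let $T_\nu$ be the set of leaves under node $\nu$. Each node has its own copy $\mathcal P_\nu$, with accuracy $\varepsilon$ and state $(A_\nu,W_\nu,Y_\nu)$.

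**Algorithm 2** One level

```
function STEP(V_t, F_t)
    P_0.UPDATE(F_t, V_t \ F_t, ∅)
    A_t ← F_t ∪ (pinned set of P_0)
    for each u ∈ A_t with C_u undefined do C_u ← A_t
    VISIT(root, V_t \ A_t)

function VISIT(ν, W)
    if W = W_ν and f(W | A_ν) − f(W | A_t) ≤ Δ then return
    P_ν.UPDATE(A_t, W, T_ν ∩ W)
    if ν is the leaf of an element u then
        if u ∈ Y_ν, C_u is undefined, and f(Y_ν | A_t) ≤ 1/4 then
            C_u ← A_t ∪ Y_ν
    else for each child ν' of ν do VISIT(ν', Y_ν)
```

A companion set $C_u$ never changes once defined. Call a set $S$ *closed* if, for every $u\in S$, the set $C_u$ is defined and contained in $S$. Unions and intersections of closed sets are closed. Let $S^\circ$ be the largest closed subset of $S$.

After step $t$, the level outputs the ground set $V'_t=V_t^\circ$ and the function
$$f'(S)=f(S^\circ)+\tfrac12|S\setminus S^\circ|\qquad(S\subseteq V'_t).\tag{5}$$
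Its hint $F'_t$ is the smallest closed superset of $A_t$, which exists by Lemma 13 below. A query to $f'$ costs one query to $f$.

The full algorithm chains levels $j=0,\dots,J$, where $J=\lceil\log_2(2M)\rceil$ and level $j$ has $U=2M/2^j$. At each step it runs the levels in order and reports the set $A_t$ of level $J$.

#### 2.2.3 Analysis

**Theorem 10.** *Let $f$ be an integer-valued submodular function with $|f|\le M$. On any $k$-stable sequence in the setting of Section 2.2.1, with high probability the algorithm reports $O_t$ at every step and makes $\widetilde O(nk^6)$ queries in total.*

We first analyze one level, assuming that its input is a $1$-instance and that no fault has occurred. Lemma 14 gives its correctness and Lemma 15 bounds its size. The proof of the theorem follows them.

**Lemma 11.** *We have $O_{t-1}\subseteq A_t\subseteq O_t$, and*
$$f(S\mid A_t)\ge-\varepsilon_0\min\{|S|,k\}\qquad\text{for all }S\subseteq V_t\setminus A_t.$$
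*In particular, $A_{t-1}\subseteq A_t$ and $f(A_t)\le f(O_t)+1/4$.*

*Proof.* The hints increase with $t$, so the calls to $\mathcal P_0$ are legal. Lemma 7 with $Z=O_t$ gives $A_t\subseteq O_t$, by induction on $t$. Also $A_t\supseteq F_t\supseteq O_{t-1}$, so $|O_t\setminus A_t|\le k$. Fact 3 and Lemma 6 now give
$$f(S\mid A_t)\ge f(S\cap O_t\mid A_t)\ge-\varepsilon_0|S\cap O_t|.\qquad\square$$

The calls in the tree are also legal, because a pinned set loses only elements that enter the base. After every step, the root's working set is $V_t\setminus A_t$, and every other node's working set is its parent's pinned set. Moreover, $T_\nu\cap W_\nu\subseteq Y_\nu$. Induction down the tree gives
$$T_\nu\cap(V_t\setminus A_t)\subseteq Y_\nu\subseteq W_\nu\subseteq V_t\setminus A_t.\tag{6}$$
A node may hold an outdated base. The next lemma bounds the resulting error.

**Lemma 12.** *After step $t$, for every node $\nu$ and every $X\subseteq W_\nu$,*
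$$0\le f(X\mid A_\nu)-f(X\mid A_t)\le D\Delta.$$

*Proof.* By (6) and submodularity, the difference is nonnegative and nondecreasing in $X$. It suffices to consider $X=W_\nu$. At the root, the difference is at most $\Delta$.

Let $\nu$ have parent $\pi$. If $\pi$ was never updated, then $W_\nu=\emptyset$. Otherwise $\nu$ was visited at the last update of $\pi$ and has not changed since, so
$$f(W_\nu\mid A_\nu)-f(W_\nu\mid A_\pi)\le\Delta.$$
Since $W_\nu\subseteq W_\pi$, the bound for $\nu$ exceeds the bound for $\pi$ by at most $\Delta$. □

**Lemma 13 (Companion sets).** *Every defined $C_u$ contains $u$ and satisfies $f(C_u\mid S)\le1/2$ for all $S$. After step $t$, the set $O_t$ is closed.*

*Proof.* Suppose that $C_u$ is defined at step $s$. By construction $u\in C_u\subseteq V_s$, and $f(C_u)\le f(A_s)+1/4\le f(O_s)+1/2$. Hence
$$f(C_u\mid S)\le f(C_u)-f(C_u\cap S)\le1/2.$$

Now let $u\in O_t$, and let $\lambda$ be its leaf. Every call made so far to $\mathcal P_\lambda$ has its base in $O_t$ and has $T\subseteq\{u\}$. Applying Lemma 7 with $Z=O_t$ to these calls in order shows that $Y_\lambda\subseteq O_t$ after each of them. Thus $C_u\subseteq O_t$ if $C_u$ is defined.

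It remains to show that $C_u$ is defined. This is immediate for $u\in A_t$, so assume $u\notin A_t$. Let $\nu_1,\dots,\nu_d=\lambda$ be the path from the root, and put
$$g=f(\,\cdot\mid A_t),\qquad S_0=O_t\setminus A_t,\qquad S_i=S_0\cap Y_{\nu_i}.$$
Then $g(S_0)\le0$ and $|S_0|\le k$.

Fix $i\ge1$. Write $\nu=\nu_i$ and $X=S_{i-1}\setminus S_i$, so that $X\subseteq W_\nu\setminus Y_\nu$. Submodularity, Lemma 12, and Lemma 6 give, in turn,
$$g(S_{i-1})-g(S_i)\ \ge\ g(Y_\nu\cup X)-g(Y_\nu)\ \ge\ f(X\mid A_\nu\cup Y_\nu)-D\Delta\ \ge\ -\varepsilon k-D\Delta.$$
Since $Y_\lambda\subseteq O_t\setminus A_t$, we have $S_d=Y_\lambda$. Summing over $i$ and applying Lemma 12 once more,
$$f(Y_\lambda\mid A_\lambda)\le D\varepsilon k+D^2\Delta+D\Delta\le1/4.$$
By (6), $u\in Y_\lambda$. The state of $\lambda$ has not changed since its last update, so $C_u$ was defined at that update or earlier. □

**Lemma 14.** *The output $(V'_t,f',F'_t)$ is a $1/2$-instance, and $f'(O_t)=f(O_t)$.*

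*Proof.* Closed sets stay closed, so $V'_t$ increases with $t$. All elements of $V'_t$ already have companion sets, so the values in (5) never change.

Let $S\subseteq V'_t$ and let $T\subseteq S$ be closed. Then $S^\circ=T\cup\bigcup_{u\in S^\circ\setminus T}C_u$. Lemma 13 gives $f(S^\circ)\le f(T)+\frac12|S^\circ\setminus T|$. Consequently,
$$f'(S)=\min_{T\subseteq S\text{ closed}}\Big\{f(T)+\tfrac12(|S|-|T|)\Big\}.\tag{7}$$
This formula shows that the marginals of $f'$ are at most $1/2$. For submodularity, use $S_1^\circ\cup S_2^\circ$ and $S_1^\circ\cap S_2^\circ$ as candidates in (7) for $S_1\cup S_2$ and $S_1\cap S_2$, and apply the submodularity of $f$.

By (5), $f'(S)\ge f(O_t)$, with equality exactly when $S$ is a closed minimizer of $f$. Since $O_t$ is closed, it lies in $V'_t$ and is the minimal minimizer of $f'$.

Finally, $O_t$ is a closed superset of $A_t$. Hence $F'_t$ exists and $O_{t-1}\subseteq F'_t\subseteq O_t$. It is the union of $A_t$ and the at most $k$ sets $C_u$ with $u\in F'_t\setminus A_t$. Therefore
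$$f'(F'_t)=f(F'_t)\le f(O_t)+\tfrac14+\tfrac k2\le f'(O_t)+2k\cdot\tfrac12.\qquad\square$$

Let $w_\nu$ be the number of elements ever inserted into $\mathcal P_\nu$, and let $\tau_\nu$ be its number of calls.

**Lemma 15 (Total size).** *We have $\sum_\nu(w_\nu+\tau_\nu)=\widetilde O(nk)$.*

*Proof.* For $A_t\subseteq Z\subseteq V_t$, define
$$\Psi_t(Z)=f(Z)-f(A_t)+\varepsilon_0|Z\setminus A_t|,$$
with $A_0=\emptyset$. Lemma 11 gives $\Psi_t\ge0$. Adding one element to $Z$ increases $\Psi_t$ by at most $2$. For $s\le t$ and $A_s\subseteq Z\subseteq V_s$, submodularity gives
$$\Psi_t(Z\cup A_t)\le\Psi_s(Z)-\Psi_s(Z\cap A_t)\le\Psi_s(Z).\tag{8}$$

*Insertions.* Fix a node $\nu$. For the analysis, let $Z_0=\emptyset$, and let $Z_t$ minimize $f(Z)+\frac\varepsilon8|Z|$ subject to
$$Z_{t-1}\cup A_t\cup(T_\nu\cap V_t)\subseteq Z\subseteq V_t.$$
Then $f(S\mid Z_t)\ge-\frac\varepsilon8|S|$ for all $S\subseteq V_t\setminus Z_t$. By Lemma 7 and induction, $Y_\nu\subseteq Z_t\setminus A_t$ after step $t$.

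Pass from $Z_{t-1}$ to $Z_t$ in three stages.

1. Add $A_t$. By (8), the potential does not increase.
2. Add the missing elements of $T_\nu\cap V_t$. Each increases the potential by at most $2$.
3. Add the remaining elements. By the choice of $Z_t$, the potential decreases by at least $\varepsilon/8-\varepsilon_0=\varepsilon/16$ times their number.

The potential starts at zero and stays nonnegative, so the third stage adds at most $32|T_\nu|/\varepsilon$ elements over all steps. Every element passed from $\nu$ to a child entered in the second or third stage. Each child therefore receives at most $33|T_\nu|/\varepsilon$ elements. The root receives at most $n$, and $\sum_\nu|T_\nu|\le nD$. Thus $\sum_\nu w_\nu\le n+66nD/\varepsilon$.

*Calls.* At most $2w_\nu$ calls change $W_\nu$, since each element enters and leaves it at most once. Track the value $\Psi_t(A_t\cup W_\nu)$ at the successive steps $t$ at which $\nu$ is updated. By (8), it increases by at most $2$ per inserted element. A call that leaves $W_\nu$ unchanged decreases it by more than $\Delta$, by the condition in VISIT. Hence $\tau_\nu\le2w_\nu+2w_\nu/\Delta$. □

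*Proof of Theorem 10.* There are $O(n\log(2M))$ copies of the subroutine. By Lemma 5, with high probability none has a fault. We analyze the run up to the first fault.

*Correctness.* Suppose that all answers before step $t$ were correct. Then level $0$ has received a $2M$-instance through step $t$. By Lemma 14, every later level has received a valid instance with the same minimum value.

Let $f_J$ be the unscaled function at level $J$, and let $A$ be the reported set. Since $U\le1$ at this level, Lemma 11 gives
$$A\subseteq O_t\qquad\text{and}\qquad f_J(A)\le f(O_t)+1/4.$$
Unwinding (5) through the levels gives a set $T\subseteq A$ with $f(T)\le f_J(A)$. By integrality, $T$ is a minimizer. Thus $O_t\subseteq T\subseteq A\subseteq O_t$.

*Query complexity.* Apply Lemma 8. The copy $\mathcal P_0$ has $w,\tau\le n$ and $\kappa=2k$. The copies in the tree have $\kappa=1$, by Lemma 11. All accuracies have inverse $\widetilde O(k)$. By Lemma 15, the total load over all levels is at most a fixed number $B=\widetilde O(nk^3)$. If $b$ marks are made in total, the number of queries is $\widetilde O(nk^6+k^3b)$.

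The number $X$ of marks in one trial lies in $[0,n]$. Conditioned on the past, it therefore satisfies $\mathbb E e^{X/n}\le\exp(2\,\mathbb EX/n)$. Iterating this inequality and applying Markov's inequality gives $\Pr[b>2B+nL]\le e^{-L}$. The total is $\widetilde O(nk^6)$ with high probability. □

## A Deletions and Lower Bounds

### A.1 Decremental Dynamic Algorithm for SFM

#### A.1.1 Setting

Here $V_0=\mathcal V$, and each step deletes one element. The order is not known in advance. The algorithm is given $O_0$ and may query sets that contain deleted elements. If $O_0$ is not given, it can be found by one static computation.

#### A.1.2 Algorithm Description

Let $\tilde f(S)=(n+1)f(S)+|S|$, whose unique minimizer on $V_t$ is $O_t$. Put $K=2((n+1)M+n)+1$, which exceeds the difference between any two values of $\tilde f$. Create a copy $e'$ of each $e\in O_0$. For $T\subseteq O_0$ and a set $E$ of copies, define
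$$h(T\cup E)=\tilde f(O_0\setminus T)-K\,\big|\{e\in T:e'\in E\}\big|.$$

Run the incremental algorithm on $h$, inserting all of $O_0$ in the first step. When an element $e\in O_0$ is deleted, insert $e'$. Other deletions require no action. If the maintained minimizer is $T\cup E$, report $O_0\setminus T$.

#### A.1.3 Analysis

**Theorem 16.** *Let $f$ be an integer-valued submodular function with $|f|\le M$. On any $k$-stable sequence in the setting of Section A.1.1, with high probability the algorithm reports every $O_t$ and makes $\widetilde O(nk^6)$ queries in total.*

*Proof.* Complementation preserves submodularity, and so does subtracting a positive multiple of a product of two membership indicators. Hence $h$ is submodular. It is integer-valued and bounded by $\mathrm{poly}(n)M$, and each query to it costs one query to $f$.

By the choice of $K$, a minimizer of $h$ contains both $e$ and $e'$ for every deleted $e\in O_0$. Subject to this, it minimizes $\tilde f(O_0\setminus T)$. Fact 3 gives $O_t\subseteq O_0$, so the unique choice is $T=O_0\setminus O_t$.

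The minimizer of $h$ is thus empty after the first step, and it grows by at most $k+1$ elements in each later step. Theorem 10 applies with at most $2n$ elements and stability $k+1$. □

### A.2 Lower Bounds

We use two communication bounds, each valid for public-coin protocols with any fixed error below $1/2$.

- **Index [KNR99].** Alice holds $x\in\{0,1\}^m$ and Bob holds $j$. A single message from Alice that lets Bob determine $x_j$ needs $\Omega(m)$ bits.
- **Disjointness [KS92, Raz92].** Alice and Bob hold $X,Y\subseteq[m]$ with $|X\cap Y|\le1$. Deciding whether the sets intersect needs $\Omega(m)$ bits.

Throughout this section, $m=\lfloor n/2\rfloor$.

**Theorem 17.** *A one-pass streaming algorithm that outputs a minimizer with probability at least $2/3$ needs $\Omega(n)$ bits of memory. This holds even if $f$ is known and every prefix of the stream has a unique minimizer of size at most $2$.*

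*Proof.* On elements $a_1,\dots,a_m,b_1,\dots,b_m$, take the submodular function
$$f(S)=|S|-3\,|\{i:a_i,b_i\in S\}|.$$
Alice streams the elements $a_i$ with $x_i=1$ and sends the memory contents to Bob, who streams $b_j$. The unique minimizer is $\{a_j,b_j\}$ if $x_j=1$, and is empty otherwise. This solves Index. □

**Theorem 18.** *Consider algorithms in the query model of Section 1.3 that, on $2$-stable sequences, report a minimizer at each step with probability at least $2/3$.*

1. *A fully dynamic algorithm needs $\Omega(n^2/\log n)$ expected queries on some sequence of $O(n)$ updates with $M=O(n^2)$, even if all deletion times are known.*
2. *For each $1\le r\le m$, an incremental algorithm needs $\Omega(rn/\log n)$ expected queries on some sequence with $M=O(n4^r)$.*

Taking $r=m$ in the second part shows that Theorem 10 has no analogue independent of $M$.

*Proof.* The ground set consists of a set $N$ of $m$ elements, inserted first, and switches $e_1,\dots,e_r$. Round $j$ inserts $e_j$. For sets $X_j,Y_j\subseteq N$ with $|X_j\cap Y_j|\le1$, put
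$$c_j(v)=3-2\cdot\mathbf 1[v\in X_j]-2\cdot\mathbf 1[v\in Y_j].$$
For $S\subseteq N$ and a set $E$ of switches, let
$$f(S\cup E)=w_0(S)-\sum_{e_j\in E}\big(1+d_j(S)\big),$$
where $w_0$ and $d_j$ are vectors, summed over $S$. This function is submodular whenever all $d_j\ge0$.

- For part 1, take $r=m$, $w_0\equiv3$, and $d_j=w_0-c_j$. Delete each switch immediately after its insertion.
- For part 2, take $w_0\equiv4^r$, $w_j=4^{r-j}c_j$, and $d_j=w_{j-1}-w_j$. We have $d_j\ge0$ provided that all earlier pairs are disjoint.

The values of $f$ obey the stated bounds on $M$. In both constructions, the minimizer in round $j$ consists of the present switches together with $X_j\cap Y_j$. So the sequences are $2$-stable, and the answer in round $j$ decides Disjointness.

We fix the pairs one at a time. Suppose that disjoint pairs have been fixed for all rounds before $j$. Every choice of $(X_j,Y_j)$ gives a legal instance, by ending the sequence at round $j$ and setting $d_i=0$ for $i>j$.

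Alice and Bob can simulate the earlier rounds without communication. They can answer a query in round $j$ by exchanging $|S\cap X_j|$ and $|S\cap Y_j|$, which takes $O(\log n)$ bits. Suppose that round $j$ uses at most $q$ expected queries on every disjoint pair. Stopping after $10q$ queries and then answering "intersecting" gives a protocol with error at most $1/3+1/10<1/2$. Hence $q=\Omega(n/\log n)$.

Fix a disjoint pair that attains this bound, and continue to the next round. Later choices do not affect earlier rounds, so the expected costs add up to $\Omega(rn/\log n)$. □
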